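# The Hybrid $k$-Substring Problem: Critical Read Lengths for Random Sequences with Long Deletion Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid $k$-substring problem, posed by Gabrys and Milenkovic, asks how large $k$ must be for the length-$k$ substrings of a sequence, together with a few long traces, to determine it. We solve this problem up to an additive $O(\log\log n)$ for a uniformly random binary sequence of length $n$ and a fixed number $M$ of traces with independent deletions. If the deletion probability $\delta$ satisfies $n\delta^M\ge\log^2 n$, the critical length for the multiset of substrings is
$$\log\min\Big\{n^2,\ \frac{n\,\delta^{M/2}}{(1-\delta)^{\gamma}}\Big\}.$$
Here $\gamma=3$ when both symbols may be deleted, and $\gamma=1$ when only zeros may be deleted. If multiplicities are not observed, the factor $\delta^{M/2}$ disappears. In particular, one trace with any constant deletion probability halves the classical critical length $2\log n$, and a polynomial-time decoder attains this. For one trace with $t\ge\log^2n$ deletions chosen by an adversary who sees the random sequence, the critical length is $\log(nt)$, again up to $O(\log\log n)$.

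## I. Introduction

The $k$-spectrum of a sequence $\mathbf x$ of length $n$ is the multiset of its substrings of length $k$. It is the idealized output of a short-read sequencer. Sequences with equal spectra were characterized by Ukkonen [15] and Pevzner [13]. A uniformly random binary sequence is determined by its spectrum when $k$ is somewhat above $2\log n$, and is not determined when $k$ is somewhat below it [1], [2]. The same critical length governs shotgun sequencing [10].

Nanopore sequencers supply a different kind of data: long reads with synchronization errors. Gabrys and Milenkovic [4] modeled such reads as subsequences, called traces, and asked how much they help when combined with short fragments. Their results concern the $k$-deck, whose fragments are scattered subsequences. They named the version with substrings as the one relevant to combining Illumina and nanopore data, and left it unexplored. That version is the subject of this paper. We do not revisit their bounds for decks.

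For worst-case sequences, even a trace with one deletion leaves $k$ linear in $n$ (Example 1). We therefore take $\mathbf x$ uniformly random. For one trace in which both symbols may be deleted, our results give the following critical lengths, each up to $O(\log\log n)$.

| Side information | Critical $k$ |
|---|---|
| $t$ random deletions on average, $\log^2n\le t\le n/2$ | $\frac12\log(nt)$ |
| any constant deletion probability | $\log n$ |
| $m$ surviving symbols on average, $n^{2/3}\le m\le n/2$ | $\log(n^4/m^3)$ |
| at most $n^{2/3}$ surviving symbols on average | $2\log n$ |
| $t$ adversarial deletions, $\log^2n\le t\le n$ | $\log(nt)$ |

Two different obstructions are at work. When deletions are rare, a deleted symbol can be reinserted at another place with the same context. When they are frequent, the spectrum has more assemblies than the traces can distinguish.

The closest earlier work is that of Mohajer, Motahari and Tse [9], who studied assembly guided by a noisy reference sequence. We know of no earlier threshold for side information corrupted by deletions. Errors in the short reads themselves are treated in [5]. Random de Bruijn graphs are analyzed for another reconstruction problem in [8], and substring counts are used to construct deletion codes in [3].

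We borrow three ideas. The exchange of two segments with equal flanks comes from [15], [13]. Aligning a trace by comparing block sums is familiar from trace reconstruction [6] and from [7]. The overlap formula in Lemma 7 appears in [12], [7]. The exponent $3$ is also that of the information rate of the deletion channel with uniform inputs, which Sun [14] showed to be $\Theta((1-\delta)^3)$. We prove directly the finite-length statements that we need.

Section II states the main theorem and gives the single-trace upper and lower bounds, including those for adversarial deletions. Section III treats $M$ traces and completes the proof.

## II. Problem Statement and Single Trace Analysis

Let $\mathbf x$ be uniform on $\{0,1\}^n$. Write $\mathbf x[i,j]=x_i\cdots x_j$, and let $\mathcal S_k(\mathbf x)$ be the $k$-spectrum, where $1\le k\le n$. A *window* is a substring at a specified position. Logarithms are to base two, and
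$$\ell=\lceil\log n\rceil,\qquad K=3\ell,\qquad \rho=1-\delta .$$
We assume that $n$ is large, and write w.h.p. for "with probability tending to one."

The *symmetric channel* deletes each symbol independently with probability $\delta$. The *asymmetric channel*, modeled on [4], deletes each zero independently with probability $\delta$ and keeps all ones. Put $\gamma=3$ for the first channel and $\gamma=1$ for the second. The decoder knows the parameters and receives $\mathcal S_k(\mathbf x)$ together with $M$ traces, which are independent given $\mathbf x$.

**Example 1.** The sequences $0^a10^{a+1}$ and $0^{a+1}10^a$ have length $n=2a+2$ and share the trace $0^a10^a$. Their $k$-spectra agree for every $k\le n/2$.

**Theorem 1.** *Fix $M\ge1$ and one of the two channels. Let $\delta=\delta(n)\in(0,1)$ satisfy $n\delta^M\ge\log^2n$, and put*
$$\kappa=\log\min\{n^2,\ n\delta^{M/2}\rho^{-\gamma}\},\qquad \kappa_{\rm set}=\log\min\{n^2,\ n\rho^{-\gamma}\}.$$

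1. *If $k\ge\kappa+(6M+14)\log\ell$, some decoder recovers $\mathbf x$ w.h.p. If $k\le\kappa-21\log\ell$, every decoder fails w.h.p.*
2. *If the decoder receives only the set of distinct substrings in place of the multiset, the same statements hold with $\kappa_{\rm set}$ in place of $\kappa$. The decoder can then be taken to run in polynomial time.*

The proof ends in Section III. The next claim follows by exposing the symbols of $\mathbf x$ in order.

**Claim 1.** *Suppose each of $N$ distinct symbols of $\mathbf x$ is required to equal a prescribed constant or a prescribed symbol strictly to its left. Then all requirements hold with probability $2^{-N}$. The same is true with "right" in place of "left."*

In particular, two distinct windows of length $q$ agree with probability $2^{-q}$, even if they overlap. Call a sequence *repeat-free* if its windows of length $K$ are all different. Then $\mathbf x$ is repeat-free w.h.p.

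### A. An upper bound

Put $q=k-1$, $\mu=n2^{-q}$, $v_i=\mathbf x[i,i+q-1]$ and $e_i=\mathbf x[i,i+q]$. The de Bruijn graph $G$ has the distinct strings $v_i$ as vertices and the distinct strings $e_i$ as edges, with $e_i$ leading from $v_i$ to $v_{i+1}$. It depends only on the set of $k$-substrings. A walk with $h$ edges spells a string of length $q+h$.

A nonempty walk is *false from $i$* if it starts at $v_i$ and its first edge is not $e_i$. We cut such a walk into *pieces* as follows. Take the leftmost occurrence $e_{j_1}$ of its first edge, and follow $e_{j_1},e_{j_1+1},\dots$ for as long as the walk does. Then repeat on the remainder.

If piece $a$ has $h_a$ edges, it ends at position $i_a=j_a+h_a$ and occupies $\mathbf x[j_a,i_a+q-1]$. Put $i_0=i$. By construction, $j_{a+1}\ne i_a$ and $v_{j_{a+1}}=v_{i_a}$, and the part after piece $a$, if nonempty, is false from $i_a$.

A *return* from $i$ to $j$ is a walk from $v_i$ to $v_j$ that is either false from $i$, or empty with $i\ne j$. If it has $h$ edges, its *size* is $|i-j|+kh$.

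**Lemma 2.** *If $\Lambda\ge1$ and $\mu\Lambda\le1/\ell$, then w.h.p.:*

1. *there is no return of size at most $\Lambda$;*
2. *there are at most $n$ false walks with at most $\Lambda/k$ edges, counted over all starting positions, and each has fewer than $\ell$ pieces;*
3. *no $v_i$ with $i\le\Lambda$ or $i>n-q-\Lambda$ occurs twice in $\mathbf x$.*

*Proof.* Consider a walk with $h$ edges that is false from $i$. We make two observations.

- If pieces $a<b$ occupy overlapping intervals, then $|j_b-i_a|\le k(h_a+h_b)$. The part strictly between them is then a return with fewer edges and size at most $kh$.
- If piece $a$ overlaps the window $v_p$, then $|j_a-p|\le kh_a$. The part before it is then a return with fewer edges and size at most $|p-i|+kh$.

Among returns of size at most $\Lambda$, take one with fewest edges, say from $i$ to $j$. By the observations, its $s$ pieces occupy intervals disjoint from one another and from the windows $v_i,v_j$.

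Fix $i,j$ and all $(j_a,h_a)$, with $s\ge1$. The spelled string $\mathbf w$ has prefix $v_i$ and suffix $v_j$. The expected number of such strings is at most $2^{h-q}$. This is clear if $h\ge q$. If $h<q$, there is at most one, and it exists only if
$$\mathbf x[i+h,i+q-1]=\mathbf x[j,j+q-h-1].$$
Here $j\neq i+h$, since otherwise the walk would begin with $e_i$. So the equality has probability $2^{h-q}$.

Given $v_i$, $v_j$ and $\mathbf w$, the pieces have the required contents with probability $2^{-h-sq}$. Each choice of positions therefore contributes at most $2^{-(s+1)q}$, and this also holds for $s=0$. The total is at most
$$n(2\Lambda+1)\sum_{s\ge0}(n\Lambda)^s2^{-(s+1)q}\le3\mu\Lambda\sum_{s\ge0}(\mu\Lambda)^s=o(1).$$
This proves part 1.

When part 1 holds, the pieces of a false walk with $kh\le\Lambda$ are disjoint from one another and from $v_i$. The expected number of such disjoint configurations with $s$ pieces is at most $n(\mu\Lambda)^s$, because each junction costs a factor $2^{-q}$. Markov's inequality, applied to the sums over $s\ge1$ and $s\ge\ell$, gives part 2. Part 3 fails with probability at most $(2\Lambda+2)\mu=o(1)$. ∎

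Next we locate windows of $\mathbf x$ in a trace $\mathbf z$. Let $R(i)$ be the number of symbols retained among $x_1,\dots,x_{i-1}$. Each position is retained independently with probability $\sigma$, where $\sigma=\rho$ for the symmetric channel and $\sigma=(1+\rho)/2$ for the asymmetric one.

**Lemma 3.** *There are an integer $L$ with $\ell^2\le L\le8\ell^{10}\rho^{-\gamma}$ and a test that declares whether a string of length $L$ "matches at" an index $j$ of $\mathbf z$. If $L\le n$, the test runs in polynomial time, and w.h.p. the following hold whenever the indices are in range:*

1. *$\mathbf x[i,i+L-1]$ matches at $R(i)$;*
2. *if $\mathbf x[i,i+L-1]$ matches at $j$, then $|j-R(i)|\le8\sigma L$;*
3. *$\sigma d/2\le R(i+d)-R(i)\le2\sigma d$ for all $d\ge L$.*

*Proof.* Both choices of $L$ below have $\sigma L\ge\ell^2/2$, so part 3 follows from Chernoff's bound.

*Symmetric channel.* Put $m=\lceil\ell^4/\rho\rceil$, $b=m\ell^2$, $B=\lceil b/\rho\rceil$ and $L=mB$. Write symbols as $\pm1$, and pad $\mathbf z$ with the number $0$. Declare that $\mathbf w$ matches at $j$ if
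$$T(\mathbf w,j)=\sum_{u=0}^{m-1}\Big(\sum_{p=1}^{B}w_{uB+p}\Big)\Big(\sum_{p=1}^{b}z_{j+ub+p}\Big)\ \ge\ \frac{mb}{4}.$$

Since $\rho L\le2mb$, Bernstein's inequality shows that an interval of length $d\le L$ retains $\rho d\pm b/8$ symbols, except with probability $2e^{-\ell^2/300}$. Condition on a retained set for which this holds for all such intervals. The sequence $\mathbf x$ is still uniform.

For $\mathbf w=\mathbf x[i,i+L-1]$, the statistic $T$ is a sum of at most $mBb$ products $x_px_{p'}$, indexed by distinct ordered pairs. Its mean is the number of pairs with $p=p'$, and its variance is at most $2mBb$.

If $j=R(i)$, then $|R(i+uB)-j-ub|\le b/8+m\le b/4$ for $0\le u\le m$. Each of the $m$ blocks thus contributes at least $b/2$ to the mean. If $|j-R(i)|>2\rho L$, no symbol of $\mathbf w$ reaches the tested part of $\mathbf z$, and the mean is zero.

A deviation of $mb/4$ is at least $\sqrt{mb/(32B)}\ge\ell^2/8$ standard deviations. A polynomial of degree two in uniform signs deviates from its mean by $s\ge2e$ standard deviations with probability at most $e^{-s/e}$ [11, Theorem 9.23]. A union bound over $i,j$ proves parts 1 and 2.

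*Asymmetric channel.* Put $L=\lceil\ell^2/\rho\rceil$. Declare that $\mathbf w$ matches at $j$ if $z_{j+1}z_{j+2}\cdots$ begins with a string obtained from $\mathbf w$ by deleting zeros. This is checked by comparing runs of zeros, and part 1 is immediate.

W.h.p. every window of length $L$ contains at least $L/16$ disjoint copies of $11$, and every window of length $4L$ contains more than $L$ ones. Suppose that $\mathbf w=\mathbf x[i,i+L-1]$ matches at $j$, and that $z_{j+1}$ comes from a position $i'$ with $|i'-i|>4L$. The matched string, up to its last one, comes from the $4L$ positions starting at $i'$. These are independent of $\mathbf w$.

In their output, at least $L/16$ prescribed ones must each be followed immediately by another one. Each requirement has conditional probability at most $1-\rho/2$. The probability of all of them is at most $e^{-\ell^2/32}$, and we take a union bound over $i,i'$. Hence w.h.p. every match has $|j-R(i)|\le|i'-i|\le4L\le8\sigma L$. ∎

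**Theorem 4.** *For either channel and any $\delta\in(0,1)$, if $k\ge\kappa_{\rm set}+14\log\ell$, then a polynomial-time decoder recovers $\mathbf x$ w.h.p. from one trace and the set of $k$-substrings.*

*Proof.* If $k\ge2\log n+14\log\ell$, then w.h.p. all $v_i$ are different, and $G$ is a path that spells $\mathbf x$. Otherwise $k\le3\ell$ and $2^k\ge n\ell^{14}\rho^{-\gamma}$. Put $H=\ell L$ and $\Lambda=(k+10)H$. Then $\mu\Lambda\le64/\ell^2$, so Lemma 2 applies. If $\Lambda\ge n$, its third part again makes $G$ a path. Assume that $\Lambda<n$ and that the conclusions of both lemmas hold.

The decoder starts at $v_1$, the only vertex without an incoming edge, and follows the outgoing edge whenever it is unique. Suppose it has correctly reached position $i$ and finds two outgoing edges. Then $\Lambda<i\le n-q-\Lambda$.

The decoder finds an index $j_0$ at which the known window $\mathbf x[i-L,i-1]$ matches. By Lemma 3, $|j_0-R(i)|\le10\sigma L$. It then *accepts* a walk with $H$ edges from $v_i$ if every length-$L$ window of the spelled string matches at some index within $3\sigma H$ of $j_0$.

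The true walk $e_i,\dots,e_{i+H-1}$ is accepted, by parts 1 and 3 of Lemma 3. A walk beginning with the other edge is false from $i$. It has fewer than $\ell$ pieces, so some piece $a$ has at least $L$ edges. The part before this piece is a return from $i$ to $j_a$, and hence
$$|j_a-i|>\Lambda-kH=10H.$$
The window $\mathbf x[j_a,j_a+L-1]$ can therefore match only at distance at least $5\sigma H-18\sigma L>3\sigma H$ from $j_0$. This walk is rejected.

Thus all accepted walks begin with $e_i$, and the decoder advances correctly. By part 2 of Lemma 2, only $O(n)$ walks are explored at each step. The decoder may abort if this bound is exceeded. ∎

### B. Lower bounds

We first treat rare deletions.

**Theorem 5.** *For either channel, suppose that $\delta\le1/\ell$, $n\delta\ge\log^2n$ and $k\le\log(n\sqrt\delta)-\frac32\log\ell$. Then every decoder given $\mathcal S_k(\mathbf x)$ and one trace fails w.h.p.*

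*Proof.* Put $h=\lfloor\log(n\sqrt\delta)-\frac32\log\ell\rfloor$, so that $k\le h\le\ell$. Extend $\mathbf x$ and its deletion pattern to an infinite i.i.d. sequence. Cut this sequence into *frames*, each ending with its $2h$-th retained symbol. The frames are i.i.d., and w.h.p. the first $N=\lfloor n/(8h)\rfloor$ of them lie inside $\mathbf x$.

The *label* of a frame is the string of its retained symbols. Consider only labels whose two central symbols are $11$. A frame with such a label is *plain* if nothing in it is deleted. It is *marked* if its only deleted symbol is a zero between the two central ones.

A frame is plain with label $\mathbf a$ with probability $p_{\mathbf a}\in[\rho^{2h}4^{-h},4^{-h}]$, and $\rho^{2h}\ge1/16$. It is marked with that label with probability $p_{\mathbf a}\delta/2$. Let $Y$ count the pairs, among the first $N$ frames, consisting of a plain frame and a marked frame with equal labels. Separating pairs of pairs according to whether they share a frame gives
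$$\mathbb EY=\Theta(N^2\delta4^{-h})=\Omega(\ell),\qquad \frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{\mathbb EY}+O\Big(\frac1{N\delta}\Big)=o(1).$$
Hence $Y\to\infty$ in probability.

Reveal everything to the decoder except which of the plain or marked frames are the marked ones. Reveal also the number of marked frames with each label. At least $Y+1$ assignments remain, and they are equally likely and produce the same trace. They also produce the same spectrum, since a window crossing a frame boundary meets fewer than $h$ symbols on either side.

Different assignments give different sequences: the first frame in which they disagree has different $(h+1)$-st symbols. The success probability is therefore at most $\mathbb E[1/(Y+1)]+o(1)=o(1)$. ∎

For frequent deletions, we compare the number of assemblies with the information in a trace.

**Lemma 6.** *Let $h\ge k$, $N=\lfloor n/h\rfloor$ and $A=2^h$. If $N=o(A)$ and $N^2/A\ge\ell^2$, then w.h.p. at least $2^{N^2/(4A)}$ sequences have the same $k$-spectrum as $\mathbf x$.*

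*Proof.* Cut $\mathbf x$ into $N$ blocks of length $h$ and a remainder. Condition on the remainder and on the multiset of block values. Regard the blocks as distinct tokens, labeling equal blocks at random, and add a token $*$ that marks the two ends. The successor map $\pi$ is then uniform among the $N!$ cyclic permutations of the $N+1$ tokens.

Call two tokens *twins* if their common value occurs exactly twice. Suppose there are $r$ twin pairs, and let $\Gamma$ be the group of order $2^r$ generated by their transpositions. For $\tau\in\Gamma$, the permutations $\pi\tau$ and $\pi$ have the same multiset of pairs (value, successor's value). If $\pi\tau$ is cyclic, it therefore spells a sequence with the same $k$-spectrum.

There are $(N+1)!/2^r$ cosets of $\Gamma$. The cosets containing fewer than $2^r/(N+1)^2$ cyclic permutations account for at most a fraction $1/(N+1)$ of all cyclic permutations. So w.h.p. $\pi\Gamma$ contains at least $2^r/(N+1)^2$ of them.

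Call a twin pair *isolated* if every $\pi$-neighbor of its tokens is $*$ or has a value occurring only once. The sequence spelled by $\pi\tau$ reveals whether $\tau$ exchanges an isolated pair, because these neighbors are recognizable by their values. If $r'$ pairs are not isolated, we obtain at least $2^{r-r'}/(N+1)^2$ different sequences.

Equalities between pairs of blocks are pairwise independent, so w.h.p. there are $(1+o(1))N^2/(2A)$ equal pairs. The expected number that lie in an equal triple, or that adjoin a repeated block, is $O(N/A+N^3/A^2)=o(N^2/A)$. Thus $r-r'\ge N^2/(3A)$ w.h.p., and the lemma follows. ∎

**Lemma 7.** *For either channel, there are a probability distribution $Q$ on strings and a number $I=O(\ell^2(1+n\rho^\gamma))$ such that w.h.p. $\Pr(\mathbf z\mid\mathbf x)\le2^IQ(\mathbf z)$.*

*Proof.* An asymmetric trace has w.h.p. at most $u=\ell(1+n\rho)$ zeros. Take $Q$ uniform on the at most $(n+1)^{u+1}$ such strings of length at most $n$.

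For the symmetric channel, take $Q(\mathbf z)=2^{-|\mathbf z|}/(n+1)$. Let $S,S'$ be independent retained sets, and let $J$ count the ranks $j$ at which their $j$-th elements coincide. If $|S|=|S'|$, the other $|S|-J$ equalities in $\mathbf x_S=\mathbf x_{S'}$ form a forest, because an increasing map has no nontrivial cycle. Hence
$$\mathbb E\,\frac{\Pr(\mathbf z\mid\mathbf x)}{Q(\mathbf z)}=(n+1)\,\mathbb E\big[2^{|S|}\mathbf 1\{\mathbf x_S=\mathbf x_{S'}\}\big]=(n+1)\,\mathbb E\big[2^J\mathbf 1\{|S|=|S'|\}\big].$$

Expose the positions in order. Let $D_i=|S\cap[1,i]|-|S'\cap[1,i]|$, and let $J_i$ count the coincidences up to position $i$. Consider $2^{J_i}(1-\rho)^{|D_i|}$. If $D_i\ne0$, the next step multiplies it in expectation by
$$1-2\rho(1-\rho)+\rho(1-\rho)^2+\rho=1+\rho^3.$$
If $D_i=0$, the factor is
$$2\rho^2+(1-\rho)^2+2\rho(1-\rho)^2=1-\rho^2+2\rho^3\le1+\rho^3 .$$
The expected likelihood ratio is therefore at most $(n+1)(1+\rho^3)^n$. Markov's inequality gives the claim with $I=O(\ell+n\rho^3)$. ∎

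### C. Adversarial deletions

We now let an adversary who sees $\mathbf x$ delete any $t$ symbols, zeros or ones.

**Theorem 8.** *Let $\log^2n\le t\le n$.*

1. *If $k\ge\log(nt)+4\log\ell$, then w.h.p. no $\mathbf y\ne\mathbf x$ with the same $k$-spectrum shares a subsequence of length $n-t$ with $\mathbf x$.*
2. *If $k\le\log(nt)-3\log\ell$, then w.h.p. such a $\mathbf y$ exists.*

*Proof.* For part 1, we may assume $k\le3\ell$, since otherwise $G$ is w.h.p. a path. Apply Lemma 2 with $H=(2t+2)k$ and $\Lambda=(k+2)H$.

A competing $\mathbf y$ spells a walk in $G$ that starts at $v_1$. It first becomes false at some $i\le n-q-\Lambda$. The common subsequence covers all but at most $t$ symbols of $\mathbf y[i+1,i+H]$, in at most $2t+1$ runs that are contiguous in both sequences. One run has length at least $q$. Therefore $\mathbf y[i+h,i+h+q-1]=v_j$ for some $1\le h\le H$ and some $j$ with $|j-i-h|\le t$. This gives a return of size at most $\Lambda$, a contradiction.

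For part 2, put $h=\lfloor\log(nt/\ell^3)\rfloor$ and $g=\lfloor t/(8h)\rfloor$. Take $P=\Theta(n/t)$ disjoint segments of length $\lfloor t/2\rfloor$, with $P\ge2$. Mark $g$ blocks of length $h$ at the start of each segment and $g$ blocks at its end. The unmarked middle has length at least $K$.

Let $Y$ count the choices of two segments, an equal pair of their starting blocks, and an equal pair of their ending blocks, where each pair has one block in each segment. Two such events are independent unless they share an equality. Hence
$$\mathbb EY=\binom P2g^44^{-h}=\Omega(\ell^2),\qquad \frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{\mathbb EY}+O\Big(\frac{2^h}{P^2g^2}\Big)=o(1).$$
So w.h.p. $\mathbf x$ contains disjoint substrings $\mathbf{aub}$ and $\mathbf{au}'\mathbf b$ with $|\mathbf a|=|\mathbf b|=h$ and $K\le|\mathbf u|,|\mathbf u'|\le t/2$. Exchanging $\mathbf u$ and $\mathbf u'$ preserves the spectrum and leaves a common subsequence of length at least $n-t$. It changes $\mathbf x$ whenever $\mathbf x$ is repeat-free. ∎

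## III. The Multitrace Reconstruction Problem

Fix $M\ge1$, and let $C$ denote constants depending only on $M$. When deletions are rare, the critical length can fall below $\log n$. Every string of length $k$ may then occur many times, so following paths in $G$ no longer works. We use the multiplicities instead.

**Theorem 9.** *For either channel, suppose that $\delta\le\ell^{-11}$, $2\le k\le K$ and $k\ge\log(n\delta^{M/2})+6M\log\ell$. Then w.h.p. $\mathbf x$ is the only repeat-free sequence of length $n$ that has spectrum $\mathcal S_k(\mathbf x)$ and contains all $M$ traces as subsequences.*

We first describe a competing sequence $\mathbf y\neq\mathbf x$ by a pattern of edits. Embedding each trace in $\mathbf y$ gives $M$ *alignments*. Each transforms $\mathbf x$ into $\mathbf y$ by making the deletions of that trace and then inserting symbols. The *location* of a deletion is its position in $\mathbf x$. The location of an insertion is the position in $\mathbf x$ of the next retained symbol, or $n+1$ if there is none.

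Pool the edits of all alignments and sort them by location. Split the list into *clusters* wherever consecutive locations differ by more than $3K$. Every alignment copies the stretch between two clusters contiguously into $\mathbf y$. Since $\mathbf y$ is repeat-free, all alignments copy it to the same place.

For a cluster $c$ with extreme locations $\alpha,\beta$, let $X_c=\mathbf x[\alpha-K,\beta+K]$, truncated at the ends of $\mathbf x$. These intervals are disjoint. The image $Y_c$ of $X_c$ in $\mathbf y$ is the same for all alignments. Call $c$ *interior* if no truncation is needed.

Erase all edits in clusters with $X_c=Y_c$. The remaining list is the *pattern* of $\mathbf y$. Each alignment still transforms $\mathbf x$ into $\mathbf y$, so it has equally many deletions and insertions. It also has at least one edit in every remaining cluster. If the pattern has $r\ge1$ deletions in total and $g$ interior clusters, it follows that
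$$g\le2r/M. \tag{1}$$

Conversely, a fixed pattern defines $\mathbf y$ as a function of $\mathbf x$, through its first alignment. Every symbol of $\mathbf y$ is then an inserted constant or a copy of a specified symbol of $\mathbf x$.

**Lemma 10.** *Fix a pattern with $r$ deletions and $g$ interior clusters. The probability that $\mathcal S_k(\mathbf y)=\mathcal S_k(\mathbf x)$ and $X_c\ne Y_c$ for all $c$ is at most $(C\ell)^{6r}(r2^{-k})^g$.*

*Proof.* Suppose the event occurs. The length-$k$ windows not contained in a single $X_c$ or $Y_c$ cancel, so
$$\biguplus_c\mathcal S_k(X_c)=\biguplus_c\mathcal S_k(Y_c). \tag{2}$$
If cluster $c$ has $f_c$ edits, then $|X_c|\le3Kf_c$ and $\sum_cf_c=2r$. Thus the right side of (2) has at most $E=C\ell r$ windows.

Fix an interior cluster and write $X,Y,f$ for $X_c,Y_c,f_c$. Let $p$ and $s$ be the lengths of the longest common prefix and suffix of $X$ and $Y$. Both are at least $K$. Put $m=\min\{|X|,|Y|\}$ and $o=p+s-m$.

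If $o>0$, the lengths of $X$ and $Y$ differ, because $X\ne Y$. Their difference $\Delta$ is at most $f$. Comparing the prefix and suffix identities shows that
$$X[m-s+1,p]\ \text{ has period }\Delta. \tag{3}$$
Here a period may exceed the length of the string, in which case it imposes no condition.

Call the cluster *periodic* if $X$ has a window of length $k-1$ with a period between $1$ and $f$. Otherwise call it *regular*. By (3), a regular cluster has $o\le k-2$.

*Partners in a regular cluster.* Cancel from (2) the first $p-k+1$ and the last $s-k+1$ windows of both $X$ and $Y$. These two families are disjoint, and at least one window of $X$ remains. The first and last remaining windows are
$$W_1=X[p-k+2,\,p+1],\qquad W_2=X[\,|X|-s,\ |X|-s+k-1\,].$$
Each equals some remaining window on the right side of (2), which we call its *partner*.

Say that a partner lies *on the left* if each of its symbols is a constant or a copy of a symbol of $\mathbf x$ strictly to the left of the symbol it is compared with. Define *on the right* similarly. A partner in another cluster lies on one of these two sides.

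Suppose instead that the partner of $W_1$ lies in $Y$, starting at index $p-k+2+d$. Then $d\ge1$, because $X[p+1]\ne Y[p+1]$. If $d\le f$, the common prefix shows that $X[p-k+2,p]$ has period $d$, contrary to regularity. So $d>f$. An alignment displaces indices within the cluster by at most $f$, and therefore this partner lies on the right. Symmetrically, a partner of $W_2$ in $Y$ lies on the left.

*Counting constraints.* We count symbols of $\mathbf x$ that are determined from the left or from the right, in the sense of Claim 1. A periodic cluster has at least $k-1-f$ symbols determined from each side.

In a regular cluster, let $\omega=|W_1\cap W_2|$. The $k-\omega$ symbols of $W_1\setminus W_2$ are determined from the side of the partner of $W_1$. The corresponding statement holds for $W_2\setminus W_1$. By (3), the intersection without its two end symbols has a period of at most $f$ whenever it is nonempty. This gives at least $\omega-2-f$ further symbols determined from each side.

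In both cases, the left and right counts sum to at least $2k-4-2f$. At most two partners are used.

*The union bound.* The *type* of a periodic cluster consists of the position and period of its periodic window. The type of a regular cluster consists of $p$, $s$ and the sides of its two partners. There are at most $\prod_c5(3Kf_c)^2\le(C\ell)^{4r}$ choices of all types.

Fix the types. They specify the total numbers $N_{\rm L},N_{\rm R}$ of symbols determined from each side, and the numbers $m_{\rm L},m_{\rm R}$ of partners on each side. We have
$$N_{\rm L}+N_{\rm R}\ge g(2k-4)-4r,\qquad m_{\rm L}+m_{\rm R}\le2g.$$
Taking a union bound over the left partners only, Claim 1 bounds the probability of these types by $E^{m_{\rm L}}2^{-N_{\rm L}}$. It is likewise at most $E^{m_{\rm R}}2^{-N_{\rm R}}$. The smaller bound is at most their geometric mean, which is at most $4^r(4E2^{-k})^g$. Summing over types and using $g\le2r$ proves the lemma. ∎

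*Proof of Theorem 9.* The sequence $\mathbf x$ itself is repeat-free w.h.p. To exclude competitors, we count patterns.

List the $2r$ edits in order. For each, record its alignment and whether it deletes, inserts $0$, or inserts $1$. Record also its distance from the previous edit, or the fact that it starts a cluster. This gives at most $(C\ell)^{2r}$ possibilities. The interior clusters have at most $n^g/g!$ sets of starting locations. The at most two other clusters are located by their distances from the ends, with $O(\ell^2)$ possibilities. Hence there are at most $(C\ell)^{4r}n^g/g!$ patterns.

For every value of $\mathbf x$, the $r$ prescribed deletions occur with probability at most $\delta^r$. Put $\lambda=n2^{-k}$. By (1) and Lemma 10, a competitor exists with probability at most
$$\sum_{r\ge1}\ \sum_{g\le2r/M}(C\ell)^{10r}\delta^r\frac{(\lambda r)^g}{g!}\ \le\ \sum_{r\ge1}\Big(e\,(C\ell)^{10}\,\delta\max\{1,\lambda\}^{2/M}\Big)^r .$$
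The hypotheses give $\delta\max\{1,\lambda\}^{2/M}\le\ell^{-11}$, so the sum tends to zero. ∎

We turn to lower bounds for $M$ traces.

**Lemma 11.** *For either channel, if $n\delta^M\ge\log^2n$ and $k\le\log(n\delta^{M/2})-2\log\ell$, then every decoder fails w.h.p.*

*Proof.* Aggregate the traces by keeping each symbol that survives in at least one of them. The result is a single trace with deletion probability $\delta^M$. Given this trace alone, the original traces can be simulated by independently assigning each deletable symbol to a nonempty random subset of them.

The aggregate can in turn be simulated from a trace with deletion probability $\delta'=\min\{\delta^M,1/\ell\}$, by making further deletions. Since $\delta'\ge\delta^M/\ell$ and $n\delta'\ge\log^2n$, Theorem 5 applies. ∎

**Lemma 12.** *For either channel, if $\rho<\ell^{-6}$ and $k\le\kappa_{\rm set}-5\log\ell$, then every decoder fails w.h.p., even given the multiset of substrings.*

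*Proof.* Apply Lemma 6 with $h=\lfloor\kappa_{\rm set}-5\log\ell\rfloor$. Here $A\ge n\ell/2$ and
$$N^2/A\ge\ell^3\max\{1,n\rho^\gamma\}/9 .$$
So w.h.p. the spectrum of $\mathbf x$ is shared by at least $W=2^{N^2/(4A)}$ sequences. There are at most $2^n/W$ spectra with this property. Also, w.h.p. all $M$ traces satisfy the inequality of Lemma 7.

For each spectrum and tuple of traces, a deterministic decoder is correct for at most one input. Summing over spectra and traces bounds its success probability by
$$o(1)+\frac{2^n}{W}\sum_{\mathbf z_1,\dots,\mathbf z_M}2^{-n}\prod_{a=1}^M2^IQ(\mathbf z_a)=o(1)+\frac{2^{MI}}W .$$
This tends to zero because $I=o(N^2/A)$. Randomized decoders are mixtures of deterministic ones. ∎

*Proof of Theorem 1.* Consider first the multiset, and let $k\ge\kappa+(6M+14)\log\ell$. If $\delta>\ell^{-11}$ or $k>K$, then $k\ge\kappa_{\rm set}+14\log\ell$, and Theorem 4 applies. Otherwise Theorem 9 applies.

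Now let $k\le\kappa-21\log\ell$. If $\rho<\ell^{-6}$, use Lemma 12 and $\kappa\le\kappa_{\rm set}$. If $\rho\ge\ell^{-6}$, then $\kappa\le\log(n\delta^{M/2})+18\log\ell$, and Lemma 11 applies.

For the set of substrings, Theorem 4 gives the upper bound. Lemma 12 gives the lower bound when $\rho<\ell^{-6}$. In the remaining case, $k\le\kappa_{\rm set}-21\log\ell$ implies $2^k\le n/\ell^3$. The probability that some string of length $k$ is missing from $\mathbf x$ is then at most
$$2^k(1-2^{-k})^{\lfloor n/k\rfloor}=o(1).$$
Thus w.h.p. the observed set is all of $\{0,1\}^k$, and the decoder does no better, up to $o(1)$, than with the traces alone. Lemma 11 with $k=1$ shows that the traces alone do not suffice. ∎

Three questions remain open. The decoder of Theorem 9 uses exhaustive search, and we do not know an efficient replacement. We have not determined the behavior inside the $O(\log\log n)$ window. Finally, our matching bounds are for fixed $M$; a growing number of traces leads toward average-case trace reconstruction.

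## References

[1] R. Arratia, D. Martin, G. Reinert and M. S. Waterman, "Poisson process approximation for sequence repeats, and sequencing by hybridization," *J. Comput. Biol.*, vol. 3, 1996.

[2] M. Dyer, A. Frieze and S. Suen, "The probability of unique solutions of sequencing by hybridization," *J. Comput. Biol.*, vol. 1, 1994.

[3] E. En Gad, "Polynomially larger deletion codes by linear hashing of substring counts," arXiv:2609.19493, 2026.

[4] R. Gabrys and O. Milenkovic, "The hybrid $k$-deck problem: Reconstructing sequences from short and long traces," arXiv:1701.08111, 2017.

[5] S. Ganguly, E. Mossel and M. Z. Rácz, "Sequence assembly from corrupted shotgun reads," arXiv:1601.07086, 2016.

[6] N. Holden, R. Pemantle and Y. Peres, "Subpolynomial trace reconstruction for random strings and arbitrary deletion probability," *Proc. COLT*, 2018.

[7] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234, 2026.

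[8] K. Levick and I. Shomorony, "Fundamental limits of multiple sequence reconstruction from substrings," arXiv:2305.05820, 2023.

[9] S. Mohajer, A. Motahari and D. Tse, "Reference-based DNA shotgun sequencing: Information theoretic limits," *Proc. IEEE ISIT*, 2013.

[10] A. S. Motahari, G. Bresler and D. N. C. Tse, "Information theory of DNA shotgun sequencing," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[12] F. Pernice, B. Isik and T. Weissman, "Mutual information upper bounds for uniform inputs through the deletion channel," *IEEE Trans. Inf. Theory*, 2024.

[13] P. A. Pevzner, "DNA physical mapping and alternating Eulerian cycles in colored graphs," *Algorithmica*, vol. 13, 1995.

[14] B. Sun, "Cubic information rates for i.i.d. inputs at high deletion probabilities," arXiv:2612.17815, 2026.

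[15] E. Ukkonen, "Approximate string-matching with $q$-grams and maximal matches," *Theoret. Comput. Sci.*, vol. 92, 1992.
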